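# The SQP-Method without a Maximum Likelihood Estimate: a Convergence Theorem and a Bivariate Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kredler proved that Newton's method with linear constraints and Armijo-Goldstein steps (SQP) converges globally in generalized linear models with natural link, provided that the ML-estimate exists. We ask whether this proviso can be dropped. For regular univariate families, and for families with finite support, it can: for every design of full rank, all linear constraints and almost all data, the likelihood values tend to their supremum. For bivariate responses it cannot. We construct a discrete family on a triangle and an open set of starting points from which every full Newton step is accepted and the gradient tends to zero, while the likelihood tends to an arbitrarily small prescribed fraction of its supremum. The objective is analytic, with positive definite Hessian and bounded derivatives. Exact line search and every constant damping also fail on open sets of starting points. In a trivariate variant an estimable coefficient converges to a wrong value.

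**Key Words:** Generalized linear models (GLM), nonexistence of the ML-estimate, SQP-method, damped Newton method, global convergence, counterexample.

## 1 Likelihoods without a Maximizer in Generalized Linear Models

Let $\nu$ be a measure on $\mathbb R^q$ that is not concentrated on a hyperplane. It generates the exponential family

$$P_\theta(dy)=\exp(y^T\theta-d(\theta))\,\nu(dy),\qquad d(\theta)=\log\int e^{y^T\theta}\,\nu(dy). \tag{1}$$

We always assume that the family is *regular*, i.e. that $\Theta=\{d<\infty\}$ is nonempty and open. The following facts can be found in [Barndorff-Nielsen (1978)]. The function $d$ is lower semicontinuous on $\mathbb R^q$ and analytic on $\Theta$, where its derivatives are the cumulants. If $y$ is an interior point of the convex support of $\nu$, then $d(\theta)-y^T\theta$ has compact level sets.

In a GLM with natural link, the observations $y_1,\dots,y_T$ have parameters $Z_t^Tx$ with $x\in\mathbb R^p$. We assume that $(Z_1,\dots,Z_T)$ has rank $p$. Restricted ML-estimation is the minimization of

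$$F(x)=\sum_{t=1}^T\left\{d(Z_t^Tx)-y_t^TZ_t^Tx\right\}\quad\text{over}\quad R=\{x\mid Ax\le b\}. \tag{2}$$

[Kredler (1996)] solves (2) by an SQP-method. His theorem 2.2 derives compact level sets and uniform convexity from the existence of a minimizer, and his theorem 2.8 then gives global convergence. The dimension $q$ plays no role in this argument.

With discrete data a minimizer often fails to exist, because of separation or zero counts; see [Albert & Anderson (1984)] and [Fienberg & Rinaldo (2012)]. Estimation remains meaningful if $\inf_RF$ is finite. The fitted distributions then have the same limit along every minimizing sequence, namely the generalized ML-estimate of [Csiszár & Matúš (2008)]. [Eck & Geyer (2021)] base inference on such sequences, computed by ordinary optimization routines. So the natural strengthening of Kredler's theorem is

$$\lim_{j\to\infty}F(x_j)=\inf_RF,\quad\text{whether or not the infimum is attained.} \tag{3}$$

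The global rates for Newton-type methods in [Karimireddy et al. (2018)] and [Doikov (2023)] involve the diameter of a level set or the distance to a solution, and do not decide (3). In the counterexamples of [Mascarenhas (2008)] and [Jarre & Toint (2016)], which are the closest to ours, Newton iterates converge to a finite nonstationary point. That cannot happen where the Hessian is continuous and positive definite. It is also known that vanishing gradients along an unbounded sequence need not force a convex function to its infimum, cf. [Todd (1989)] and [Auslender & Crouzeix (1989)]. We know of no earlier example in which Newton's method with line search generates such a sequence.

In section 2 we prove (3), for almost all data, if $q=1$ or if $\nu$ has finite support. For logistic and log-linear models this confirms what is commonly relied on in practice. In section 3 we disprove (3) for $p=q=2$, with a bounded discrete response and no constraints. Thus the univariate and the multivariate case separate as soon as the existence assumption is removed.

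## 2 SQP-Algorithm, Convergence without a Maximizer

Write $g_j$ and $G_j$ for the gradient and Hessian of $F$ at $x_j$.

**Algorithm SQP.** Choose $0<\delta<\frac12$ and $x_0\in R$ with $F(x_0)<\infty$. For $j=0,1,\dots$ compute

$$s_j=\arg\min_s\{Q_j(s)\mid A(x_j-s)\le b\},\qquad Q_j(s)=-g_j^Ts+\tfrac12s^TG_js. \tag{4}$$

Stop if $s_j=0$. Otherwise put $x_{j+1}=x_j-\sigma_js_j$, where $\sigma_j$ is the largest of $1,\frac12,\frac14,\dots$ with

$$F(x_j)-F(x_j-\sigma_js_j)\ge\delta\,\sigma_j\,g_j^Ts_j. \tag{5}$$

The optimality conditions of (4), with multipliers $\lambda_j\le0$, give

$$g_j-A^T\lambda_j=G_js_j,\qquad g_j^Ts_j\ge s_j^TG_js_j. \tag{6}$$

Since $\{F<\infty\}$ is open, the algorithm is well defined. If it stops, then $x_j$ is optimal, so we consider infinite runs only.

**Def. 2.1 (Types of Observations)**

*An observation $y$ is of*

- **type I** *if it is an interior point of the convex support of $\nu$;*
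- **type H** *if $\nu(\{y\})>0$ and $\nu$ is concentrated on finitely many half-lines starting at $y$;*
- **type B** *if $\nu(\{y\})>0$ and the support of $\nu$ is bounded.*

*If several types apply, we assign the first. Types H and B are called* **atomic**.

For $q=1$, the only points of the convex support that are of neither type I nor type H are endpoints without mass. These are observed with probability zero. If the support is finite, each of its points is of type I or H.

We shall use the error bound of [Hoffman (1952)]: *for each matrix $B$ there is a constant $K$ such that, whenever the system $Bz\le c$ is solvable, every $x$ is within distance $K\|(Bx-c)^+\|$ of a solution.* The constant does not depend on $c$.

### 2.1 The Stepsizes

Let $P_j$, $E_j$ and $\operatorname{var}_j$ refer to the model with parameter $x_j$. Put $\theta_{tj}=Z_t^Tx_j$, $U_t=Y_t-y_t$ and $V_t(s)=U_t^TZ_t^Ts$. Then

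$$g_j^Ts=\sum_tE_jV_t(s),\qquad s^TG_js=\sum_t\operatorname{var}_jV_t(s). \tag{7}$$

The letter $C$ denotes positive constants that may depend on the problem and on the run, but not on $j$.

**Lemma 2.2 (Bounds along a Run)**

*Let each observation be of type I, H or B. Then $F$ is bounded below, and the following hold.*

1. *For type I, the $\theta_{tj}$ stay in a compact subset of $\Theta$.*
2. *For type H, $e^T\theta_{tj}\le C$ for the direction $e$ of each half-line with positive mass outside $y_t$.*
3. *For atomic $y_t$ we have $P_j(U_t=0)\ge1/C$, and for every linear subspace $S$*
$$E_j\big[\,\|U_t\|+\|U_t\|^2;\ U_t\notin S\,\big]\le C\,P_j(U_t\notin S). \tag{8}$$
4. *$\|G_j\|\le C$ and $s_j^TG_js_j\le C$.*

**Proof:**
A term of (2) of type I has compact level sets as a function of $Z_t^Tx$. An atomic term equals $\log\nu(\{y_t\})-\log P(U_t=0)$. So all terms are bounded below. Since $F(x_j)\le F(x_0)$, they are also bounded above along the run. This proves part 1 and the first assertion of part 3. For type B, (8) is clear.

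For type H, let $e_k$ be the unit directions of the half-lines with positive mass. Let $\ell_k(\eta)$ be the integral of $e^{\eta\|y-y_t\|}$ over the $k$-th open half-line with respect to $\nu/\nu(\{y_t\})$. Then

$$1/P_j(U_t=0)=1+\sum_k\ell_k(e_k^T\theta_{tj})\le C. \tag{9}$$

Hence $\eta_k:=\sup_je_k^T\theta_{tj}$ is finite, which is part 2. By monotone convergence $\ell_k(\eta_k)<\infty$.

The polyhedron $\{\theta\mid e_k^T\theta\le\eta_k\text{ for all }k\}$ therefore lies in $\Theta$. It contains all $\theta_{tj}$, so each $e_k^T\theta$ has supremum $\eta_k$ on it and attains this value. As $\Theta$ is open, $\ell_k$ is finite slightly beyond $\eta_k$. The conditional moments of $\|U_t\|$ on the $k$-th half-line increase with $e_k^T\theta$, so they are bounded by their finite values at $\eta_k$. Since $\{U_t\notin S\}$ is a union of such half-lines, (8) follows.

Part 1 and (8) with $S=\{0\}$ give $\|G_j\|\le C$. If $y_t$ is atomic and a variable $V$ vanishes on $\{U_t=0\}$, then Cauchy-Schwarz gives $(E_jV)^2\le P_j(U_t\ne0)E_jV^2$. Consequently

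$$E_jV^2\le C\operatorname{var}_jV. \tag{10}$$

Thus $|E_jV_t(s)|\le C(\operatorname{var}_jV_t(s))^{1/2}$ for atomic observations, and the same holds for type I by compactness. Now (6) and (7) give $s_j^TG_js_j\le g_j^Ts_j\le C(s_j^TG_js_j)^{1/2}$. □

Without compact level sets, the usual positive lower bound on the stepsizes is not available. The next lemma replaces it. The idea is that a step of length $\sigma$ can remove only a fraction $O(\sigma)$ of the probability mass that disappears in the limit.

**Lemma 2.3 (The Stepsizes are not Summable)**

*If each observation is of type I, H or B, then $\sum_j\sigma_j=\infty$.*

**Proof:**
Assume $\sum_j\sigma_j<\infty$. For atomic $y_t$, let $\nu_t$ be the image of $\nu/\nu(\{y_t\})$ under $y\mapsto y-y_t$, and put $w_{tj}(u)=\exp(u^T\theta_{tj})$. The law of $U_t$ is $w_{tj}\nu_t$ divided by its total mass, which lies in $[1,C]$. From $e^{-a}\ge1-|a|$ we get

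$$w_{t,j+1}(u)\ge w_{tj}(u)-\sigma_j\,w_{tj}(u)\,|u^TZ_t^Ts_j|. \tag{11}$$

By (10) and part 4 of lemma 2.2, $\int(w_{tj}-w_{t,j+1})^+d\nu_t\le C\sigma_j$. The total masses are bounded, so $\sum_j\int|w_{t,j+1}-w_{tj}|\,d\nu_t<\infty$. Hence $w_{tj}$ converges almost everywhere and in $L^1(\nu_t)$ to some $w_t$.

Let $S_t$ be the smallest linear subspace carrying $w_t\nu_t$, and let $\Pi_t$ be the orthogonal projection onto it. The points $u\in S_t$ at which $w_{tj}(u)$ has a finite positive limit span $S_t$. So $\Pi_t\theta_{tj}$ converges, and the $w_{tj}$ are uniformly bounded away from zero on every ball in $S_t$. On a sufficiently large such ball, the second moment matrix of $\nu_t$ is positive definite on $S_t$. Therefore

$$\|\Pi_tZ_t^Ts_j\|^2\le C\,E_jV_t(s_j)^2\le C. \tag{12}$$

For type I put $S_t=\mathbb R^q$. Then (12) holds by compactness. By the $L^1$-convergence,

$$\varphi_j:=\sum_{t\text{ atomic}}\ \int_{u\notin S_t}w_{tj}\,d\nu_t\ \longrightarrow\ 0. \tag{13}$$

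Either all $\varphi_j$ vanish, or all are positive.

*Case 1: all $\varphi_j$ vanish.* Then all $S_t$ equal $\mathbb R^q$, so $x_j$ and $s_j$ are bounded. The level set is closed, so the $x_j$ lie in a compact subset of the open set $\{F<\infty\}$. On a compact neighbourhood of this subset, the eigenvalues of $\nabla^2F$ lie between positive constants. Taylor's formula and (6) show that (5) holds for all stepsizes below a positive bound independent of $j$. This contradicts $\sigma_j\to0$.

*Case 2: all $\varphi_j$ are positive.* The system

$$A(x_j-s)\le b,\qquad\Pi_tZ_t^Ts=\Pi_tZ_t^Ts_j\quad(1\le t\le T)$$

has the solution $s_j$. By (12), $s=0$ violates it by at most $C$. Hoffman's bound gives a solution $\tilde s_j$ with $\|\tilde s_j\|\le C$.

Split $V_t(s)=V_t'+V_t''$, where $V_t'=V_t(s)1_{\{U_t\in S_t\}}$. Since $V_t'V_t''=0$,

$$Q_j(s)=\sum_t\left\{-E_jV_t'+\tfrac12\operatorname{var}_jV_t'\right\}+\sum_t\left\{-(1+E_jV_t')\,E_jV_t''+\tfrac12\operatorname{var}_jV_t''\right\}.$$

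The variables $V_t'$ are the same for $s_j$ and $\tilde s_j$, and $|E_jV_t'|\le C$. For $s=\tilde s_j$ the second sum is at most $C\varphi_j$, by (8).

For $s=s_j$ put $N^2=\sum_tE_j(V_t'')^2$. Cauchy-Schwarz gives $\sum_tE_j|V_t''|\le\sqrt{\varphi_j}\,N$. From $Q_j(s_j)\le Q_j(\tilde s_j)$ and (10) we obtain

$$N^2/C-C\sqrt{\varphi_j}\,N\le C\varphi_j.$$

Thus $N\le C\sqrt{\varphi_j}$, and $\sum_tE_j|V_t''|\le C\varphi_j$. Integrating (11) over the complements of the $S_t$ yields

$$\varphi_{j+1}\ge(1-C\sigma_j)\,\varphi_j.$$

As $\sum_j\sigma_j<\infty$, the $\varphi_j$ stay away from zero. This contradicts (13). □

### 2.2 Global Convergence

**Theorem 2.4 (Convergence to the Supremum of the Likelihood)**

*Consider a regular family, a design of full rank and arbitrary linear constraints.*

*(a) If each observation is of type I, H or B, then $\liminf_j\|g_j-A^T\lambda_j\|=0$.*

*(b) If each observation is of type I or H, then $F(x_j)\to\inf_RF>-\infty$. In particular this holds for almost all data if $q=1$, and for all data in the support if the support is finite.*

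**Proof:**
Since $F$ is bounded below, (5) gives $\sum_j\sigma_jg_j^Ts_j<\infty$. By lemma 2.3,

$$\liminf_jg_j^Ts_j=0. \tag{14}$$

Part (a) follows from (6), because $\|G_js_j\|^2\le\|G_j\|\,s_j^TG_js_j\le Cg_j^Ts_j$.

For (b), suppose there are $z\in R$ and $\gamma>0$ with $F(z)\le F(x_j)-\gamma$ for all $j$. Consider the linear system

$$Ax\le b,\qquad Z_t^Tx=Z_t^Tz\ \ (\text{type I}),\qquad e_k^TZ_t^Tx\le e_k^TZ_t^Tz\ \ (\text{type H, all }k).$$

It is solved by $z$. Every solution has $F(x)\le F(z)$, because the functions $\ell_k$ in (9) are increasing. By parts 1 and 2 of lemma 2.2, $x_j$ violates the system by at most $C$. So there is a solution $x_j-v_j$ with $\|v_j\|\le C$, and convexity gives $g_j^Tv_j\ge\gamma$.

For $0<a\le1$ the vector $av_j$ is feasible in (4). Hence

$$g_j^Ts_j\ge-Q_j(s_j)\ge-Q_j(av_j)\ge a\gamma-Ca^2.$$

For small fixed $a$ this contradicts (14). □

## 3 A Bivariate GLM in which SQP Fails

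We now show that part (b) of theorem 2.4 does not extend to type B. Fix $m>0$ and let $\nu$ be the following finite measure on $\mathbb R^2$. Here $n=1,2,\dots$, and the two masses at $(1,1)$ are added.

| support point | mass |
|---|---|
| $(0,0)$ | $m$ |
| $(n^{-2/3},\,n^{-5/3})$ | $(2\pi)^{-1/2}\,n^{-5/6}\,(1+8n^{-1/8})\,\exp(-n^{1/3}/2)$ |
| $(1,\,n^{-1})$ | $(2\pi)^{-1/2}\,n^{-9/8}\,\exp(-n/2)$ |

The convex support is the triangle with vertices $(0,0)$, $(1,0)$, $(1,1)$. We take the single observation $y=(0,0)$, the identity design and no constraints. Then $F=d$ is analytic on $\mathbb R^2$ and has a positive definite Hessian. Each of its derivatives is bounded, being a cumulant of a bounded variable.

Write $x=(\xi,\zeta)$. Letting $\zeta\to-\infty$ shows that $\inf F=\log m$. Equivalently, the likelihood $P_x(Y=y)=me^{-F(x)}$ has supremum 1.

Put $\rho=-\zeta-\xi^2/2$ and

$$W_{\kappa,\gamma}(\xi,\rho)=\frac1{\sqrt{2\pi}}\sum_{n\ge1}n^{-\gamma-\kappa/2}\exp\left(-n^{-\kappa}\left(\rho+\tfrac12(n-\xi)^2\right)\right).$$

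Since $n\xi+\zeta-n^2/2=-\rho-(n-\xi)^2/2$, the table gives

$$e^F=m+W^*+W_{1,\,5/8},\qquad W^*:=W_{5/3,\,0}+8\,W_{5/3,\,1/8}. \tag{15}$$

The two sums have different tasks. Near the parabola $\rho=0$, the sum $W^*$ decreases slowly towards 1 as $\xi$ grows, and it depends very weakly on $\rho$. The sum $W_{1,\,5/8}$ is small, but it dominates the Hessian. A Newton step consists of a move towards larger $\rho$, where the likelihood is better, and a long tangential move. Because the parabola is curved, the second move cancels the first. Curvature plays a related role in the failure of affine scaling for semidefinite programs found by [Muramatsu (1998)].

### 3.1 The Likelihood near the Parabola

**Lemma 3.1 (Asymptotics of the Sums)**

*Fix $1\le\kappa<2$ and $\gamma\ge0$. Put $\omega=\xi^{\kappa/2}$, $\varepsilon=\omega/\xi$ and $r=\rho/\omega^2$. As $\xi\to\infty$, uniformly for bounded $r$ and for $i+k\le2$,*

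$$\xi^\gamma\omega^{i+2k}\,\partial_\xi^i\partial_\rho^kW_{\kappa,\gamma}=\begin{cases}(-1)^ke^{-r}+O(\varepsilon),&i=0,\\O(\varepsilon),&i>0.\end{cases} \tag{16}$$

*More precisely,*

$$\xi^\gamma\omega\,\partial_\xi W_{\kappa,\gamma}=\varepsilon(\kappa r-\gamma)e^{-r}+O(\varepsilon^2+1/\omega). \tag{17}$$

*Here $\partial_\xi$ is taken at fixed $\rho$.*

**Proof:**
Put $h=(n-\xi)/\omega$, $a=(\xi/n)^\kappa=(1+\varepsilon h)^{-\kappa}$ and $\alpha=\gamma/\kappa+\frac12$. The $n$-th term of $\xi^\gamma W_{\kappa,\gamma}$ is

$$\frac1{\omega\sqrt{2\pi}}\,a^\alpha e^{-a(r+h^2/2)}.$$

The sum is the Laplace transform of a finite measure with bounded support, so it may be differentiated termwise. The left side of (16) is obtained by multiplying the $n$-th term by the following factor.

| $(i,k)$ | $(1,0)$ | $(0,1)$ | $(2,0)$ | $(1,1)$ | $(0,2)$ |
|---|---|---|---|---|---|
| factor | $ah$ | $-a$ | $a^2h^2-a$ | $-a^2h$ | $a^2$ |

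First let $|h|>\log\xi$, so that $r+h^2/2\ge h^2/4$ for large $\xi$. If $n\le2\xi$, then $a\ge\frac14$, and the exponential is at most $\exp(-(\log\xi)^2/16)$. If $n>2\xi$, it is at most $\exp(-n^{2-\kappa}/16)$. The other factors are bounded by a power of $n+\xi$. So these terms together are smaller than any power of $1/\xi$.

For $|h|\le\log\xi$ we have $\varepsilon(1+|h|^3)\to0$. For each fixed exponent $\beta$, Taylor's formula gives

$$a^\beta e^{-a(r+h^2/2)}=e^{-r-h^2/2}\left\{1+\varepsilon\kappa h\left(r+\tfrac12h^2-\beta\right)+O\left(\varepsilon^2(1+h^6)\right)\right\}.$$

The values of $h$ form a grid of mesh $1/\omega$. We are left with Riemann sums of polynomials times the standard normal density. These functions have bounded variation and negligible tails beyond $\log\xi$, so the sums differ from the integrals over $\mathbb R$ by $O(1/\omega)$.

Since $1/\omega\le\varepsilon$, and since $h$ and $h^2-1$ have mean zero, (16) follows. For (17) take $\beta=\alpha+1$ and multiply by $h$. The resulting mean is $\varepsilon\kappa(r+\frac32-\alpha-1)e^{-r}=\varepsilon(\kappa r-\gamma)e^{-r}$. □

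For $X>0$ introduce affine coordinates $(u,v)$ by $x=\Phi_X(u,v)$, where

$$\xi=X+X^{1/2}u,\qquad\zeta=-\tfrac12X^2-X^{3/2}u-Xv. \tag{18}$$

In these coordinates $\rho=X(v-u^2/2)$.

**Lemma 3.2 (Limit Function)**

*There are numbers $c_X\to1+m$ such that, as $X\to\infty$, the functions*

$$M_X:=c_XX^{5/8}\,(F\circ\Phi_X-\log c_X)$$

*converge, together with their first and second derivatives and uniformly on compact sets, to*

$$M(u,v)=-u+\exp(u^2/2-v).$$

**Proof:**
The substitution $w=v-u^2/2$ is a fixed diffeomorphism. We may therefore work in the variables $(u,w)$, with $\rho=Xw$. On compact sets $\xi/X\to1$. By (16) with $\kappa=1$, the functions $X^{5/8}W_{1,\,5/8}$ converge with two derivatives to $e^{-w}$.

For $\kappa=\frac53$ we have $\omega=\xi^{5/6}$, $\varepsilon=\xi^{-1/6}$ and $r=O(X^{-2/3})$. By (16), $W^*\to1$ and

$$\partial_u^i\partial_w^kW^*=O(X^{-(i+2k)/3}).$$

This is $o(X^{-5/8})$ whenever $i+2k\ge2$. Only $\partial_uW^*$ remains. By (17),

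$$\partial_\xi W_{5/3,\,\gamma}=\xi^{-\gamma-1}\left(-\gamma+O(\xi^{-1/6})\right),\qquad\text{so}\qquad\partial_\xi W^*=-\xi^{-9/8}+O(\xi^{-7/6}).$$

Hence $X^{5/8}\partial_uW^*=X^{9/8}\partial_\xi W^*\to-1$.

Put $c_X=m+W^*(X,0)$. By (15), $N_X:=X^{5/8}(e^{F\circ\Phi_X}-c_X)$ converges with two derivatives to $-u+e^{-w}$. The same is then true of $M_X=c_XX^{5/8}\log(1+X^{-5/8}N_X/c_X)$. □

### 3.2 Failure of Global Convergence

**Theorem 3.3 (Convergence to a Wrong Likelihood Value)**

*Let $F$ be given by (15), and let $x_{j+1}=x_j-\sigma_js_j$ with $s_j=G_j^{-1}g_j$. Suppose that the stepsizes are chosen*

*(a) by the Armijo-Goldstein rule (5), with any $0<\delta<\frac12$, or*

*(b) by exact line search, or*

*(c) arbitrarily in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$.*

*There is an $X_0$, depending only on $m$ and in case (c) on $\sigma_\pm$, such that for every $x_0$ in the open set $\Omega=\{\xi>X_0,\ 0<\rho<\xi/2\}$*

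$$\lim_{j\to\infty}F(x_j)=\log(1+m)>\log m=\inf F. \tag{19}$$

*Thus the likelihood tends to $m/(1+m)$, although its supremum is 1. Both $\|g_j\|$ and $g_j^Ts_j$ are $O(j^{-5/4})$. In case (a), $\sigma_j=1$ for all $j$.*

**Proof:**
Describe the current point by $X=\xi$ and $r=\rho/\xi$, so that it equals $\Phi_X(0,r)$. Newton's method and the three stepsize rules are invariant under affine changes of coordinates and increasing affine changes of the objective. We may therefore compute the step from $M_X$.

At $(0,r)$ the function $M$ has gradient $(-1,-e^{-r})$ and Hessian $e^{-r}I$. Its Newton step of length $\sigma$ leads to $(\sigma e^r,\,r+\sigma)$. By lemma 3.2 and (18), the step for $F$ therefore satisfies

$$\xi^+=X+X^{1/2}(\sigma e^r+o(1)),\qquad r^+=\Psi_\sigma(r)+o(1), \tag{20}$$

where

$$\Psi_\sigma(r)=r+\sigma-\tfrac12\sigma^2e^{2r}.$$

(In the variable $e^{2r}$ this is the Ricker map of population dynamics.) The error terms vanish as $X\to\infty$, uniformly for bounded $r$ and $\sigma$. For each rule we exhibit a compact interval $J\supseteq[0,\frac12]$ which the limiting step maps into a compact subset of the interior of $J$.

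*Rule (a).* Take $J=[0,\,0.55]$. The function $\Psi_1$ decreases on $J$, from $\frac12$ to $1.55-e^{1.1}/2>0.04$. The Armijo-Goldstein quotient of the full step converges, uniformly on $J$, to

$$\frac{M(0,r)-M(e^r,r+1)}{e^r+e^{-r}}=1-\frac{e^{-\Psi_1(r)}}{e^r+e^{-r}}\ \ge\ 1-\frac{e^{-0.04}}2\ >\ \frac12. \tag{21}$$

So for large $X$ the full step is accepted, whatever the value of $\delta<\frac12$.

*Rule (b).* Along its Newton direction, $M$ equals $-\sigma e^r+e^{-\Psi_\sigma(r)}$. This is strictly convex and coercive in $\sigma$. Its minimizer $\sigma(r)$ is continuous in $r$, and with $r'=\Psi_{\sigma(r)}(r)$ it satisfies

$$\sigma(r)e^{2r}-1=e^{r+r'}.$$

In particular $\sigma(r)>0$. Squaring, and using the identity $(\sigma e^{2r}-1)^2=1-2e^{2r}(\Psi_\sigma(r)-r)$, gives

$$e^{2r'}+2r'=e^{-2r}+2r.$$

On $J=[-\frac12,\frac12]$ the right side lies in $[1,e-1]$. The left side is increasing in $r'$, with value 1 at $0$ and $e+1$ at $\frac12$. Hence $0\le r'<\frac12$. By lemma 3.2 and the convexity of $F$, the exact stepsize for $F$ exists for large $X$ and converges to $\sigma(r)$ uniformly on $J$.

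*Rule (c).* The function $\Psi_\sigma$ is concave, with maximum $\sigma-\log\sigma-\frac12\ge\frac12$. Choose $r_+$ larger than all these maxima for $\sigma\in[\sigma_-,\sigma_+]$. Then choose $r_-<0$ with $\sigma_+e^{2r_-}<2$ and $r_-<\min_\sigma\Psi_\sigma(r_+)$. At both ends of $J=[r_-,r_+]$ we have $\Psi_\sigma>r_-$. By concavity $r_-<\Psi_\sigma<r_+$ on all of $J$.

In each case, (20) now gives an $X_0$ such that $\xi>X_0$ and $r\in J$ imply that $r^+\in J$ and that $(\xi^+-\xi)/\sqrt\xi$ lies between two positive constants. By induction this applies to all iterates from $x_0\in\Omega$. The increments of $\sqrt{\xi_j}$ then lie between positive constants, so $\xi_j$ grows like $j^2$.

Lemma 3.2 gives $F(x_j)=\log c_{\xi_j}+O(\xi_j^{-5/8})$, which proves (19). It also gives $g_j^Ts_j=O(\xi_j^{-5/8})$. Finally, by (18) the partial derivatives in the coordinates $(\xi,\zeta)$ are $X^{-1/2}\partial_u-\partial_v$ and $-X^{-1}\partial_v$. Hence $\|g_j\|=O(\xi_j^{-5/8})$. □

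### 3.3 Consequences for Estimation

When no ML-estimate exists, one usually discards the diverging coefficients and reports those that converge. The next result shows that these can be wrong.

**Corollary 3.4 (A Wrong Finite Coefficient)**

*Embed $\nu$ in $\mathbb R^2\times\{0\}$ and add mass $m$ at $(0,0,1)$. Observe $(0,0,0)$ and $(0,0,1)$ once each, with common parameter $(x,\chi)\in\mathbb R^3$, so that $\chi$ is the log-odds between these two outcomes. Along every sequence maximizing the likelihood, $\chi\to0$. From a nonempty open set of starting points, algorithm SQP takes full steps, the gradient tends to zero, and*

$$\chi_j\to\log(1+1/m).$$

**Proof:**
Put $\psi=\chi+\log m-F(x)$ and $H(\psi)=2\log(2\cosh(\psi/2))$. The objective is

$$2\log(e^{F(x)}+me^\chi)-\chi=F(x)+H(\psi)+\log m.$$

A minimizing sequence has $F\to\log m$ and $\psi\to0$, hence $\chi\to0$.

Let $g,G$ be the derivatives of $F$ at $x$. For an increment $(\Delta,\Delta_\chi)$ put $z=\Delta_\chi-g^T\Delta$. The quadratic model is

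$$g^T\Delta+\tfrac12(1-H'(\psi))\Delta^TG\Delta+H'(\psi)z+\tfrac12H''(\psi)z^2.$$

So the full step has $\Delta=-G^{-1}g/(1-H'(\psi))$ and $z=-\sinh\psi$.

Assume that $\xi$ is large, $r\in[0,\,0.55]$ and $|\psi|<\xi^{-1/2}$. Then $\Delta$ is a Newton step for $F$ of length $1+O(\xi^{-1/2})$. By (20), $r^+$ lies in the same interval. By lemma 3.2,

$$\psi^+=\psi-\sinh\psi-\left(F(x+\Delta)-F(x)-g^T\Delta\right)=O(\xi^{-5/8}),$$

so $|\psi^+|<(\xi^+)^{-1/2}$. The term $H$ contributes $O(\xi^{-1})$ to the actual and to the predicted decrease, whereas the contributions of $F$ have exact order $\xi^{-5/8}$. Hence the limit (21) is unchanged, and the full step is accepted.

The assumptions thus persist for all $j$. We obtain $\xi_j\to\infty$, $\psi_j\to0$ and $F(x_j)\to\log(1+m)$, which gives the limit of $\chi_j$. The gradient $((1-H'(\psi_j))g_j,\ H'(\psi_j))$ tends to zero. □

The example also limits the speed of the algorithm on problems to which Kredler's convergence theorems do apply.

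**Corollary 3.5 (Lower Bound when the Estimate Exists)**

*In the bivariate family, take $T-1$ observations $(0,0)$ and one observation $(2^{-2/3},2^{-5/3})$, all with parameter $x$. The ML-estimate exists. There are a starting point $x_0$ and a constant $c>0$, both independent of $T$, with the following property for large $T$. The first $cT^{2/9}$ iterations of algorithm SQP are full steps, and throughout them the log-likelihood stays at least $cT$ below its maximum.*

**Proof:**
The sample mean $\bar y$ is interior to the triangle, so the estimate exists. The objective is $T(F(x)-\bar y^Tx)$ with $\|\bar y\|=O(1/T)$.

By (18), the linear term changes the gradient of $M_X$ by a constant vector of size $O(X^{5/8}X^{3/2}/T)$. For $X\le T^{4/9}$ this is $O(T^{-1/18})$. The inequalities used for rule (a) have a uniform margin. So, after enlarging $X_0$, they remain valid for all large $T$ as long as $\xi_j\le T^{4/9}$. For fixed $x_0\in\Omega$ the increments of $\sqrt{\xi_j}$ are bounded, so this range covers at least $cT^{2/9}$ iterations.

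During these iterations $\|x_j\|=O(T^{8/9})$, hence $\bar y^Tx_j=o(1)$. Moreover $F(x_j)\ge\log(m+\frac12)$ if $X_0$ is large. Comparison with a fixed point $z$ that has $F(z)<\log(m+\frac14)$ shows that the gap is at least a constant times $T$. □

For general link functions, Kredler suggests adding a multiple of the identity to the matrix of the subproblem. For bounded responses this also repairs the failure above. The proof is a standard argument for gradient-type methods.

**Theorem 3.6 (Regularized Subproblems)**

*Let $\nu$ be any measure as in (1) with bounded support. Replace $G_j$ in (4) by $B_j=G_j+\tau I$ with a fixed $\tau>0$. Then (3) holds for all data and all linear constraints.*

**Proof:**
The Hessian is bounded on $\mathbb R^p$. Optimality in (4) gives

$$(g_j-B_js_j)^T(z-x_j+s_j)\ge0\quad\text{for all }z\in R.$$

Taking $z=x_j$ yields $g_j^Ts_j\ge\tau\|s_j\|^2$, so the stepsizes are bounded away from zero. If $F(x_j)\to-\infty$ there is nothing to prove. Otherwise $\sum_jg_j^Ts_j$ and $\sum_j\|s_j\|^2$ are finite. Hence $\|x_j\|=O(\sqrt j)$ and $\liminf_j\sqrt j\,\|s_j\|=0$. For fixed $z\in R$,

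$$F(x_j)-F(z)\le g_j^T(x_j-z)\le g_j^Ts_j+C\|s_j\|\,\|x_j-z\|.$$

The right side has lower limit zero, and $F(x_j)$ is decreasing. □

**Remark:**

1. The failure can occur from the customary starting point $0$. Replacing $\nu$ by $e^{y^Tx_0}\nu$ with $x_0\in\Omega$ translates the parameter and leaves the mass at the origin unchanged.

2. The proof of theorem 3.3 also works for $m=0$. Then $F$ is unbounded below, while $F(x_j)\to0$.

3. The error terms in lemma 3.2 decay slowly, and we have not tried to make $X_0$ small. The example limits what can be proved about the algorithm. It says nothing about how often the failure occurs in applications.

## 4 Conclusion

For regular univariate families and for families with finite support, the SQP-method approaches the supremum of the likelihood for almost all data, under any linear constraints. No prior check for the existence of an estimate is needed for this purpose.

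One additional response dimension destroys this property, even for a bounded discrete response whose convex support is a triangle, as in the trinomial model. Neither exact line search nor constant damping restores it. The failure is also invisible to tests on the gradient, the Newton decrement or the change in the likelihood, since all three tend to zero. For bounded responses, a fixed regularization of the quadratic subproblems is sufficient to exclude it.
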